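# Global Optimality in Personalized Bilevel Learning with Arbitrary Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributed algorithms for personalized bilevel optimization are known to reach stationary points. We ask whether such points personalize well. They need not: when a shared ridge penalty is tuned for local logistic models, heterogeneous features can create spurious local minima. We prove that this obstruction disappears when the inner problem is regularized by relative entropy to a shared prior. For every likelihood and every population of local models, the expected hypergradient of each node controls its distance to the Bayes predictor, with a universal constant. On a network of $m$ nodes, a barrier of vanishing weight makes every stationary point nearly Bayes-optimal. The error is $\tilde{\mathcal O}(m^{-1/2})$ for finite model classes and for logistic regression in fixed dimension, although the objective is NP-hard to minimize on worst-case data. A loopless distributed algorithm drives the squared error to this statistical level at the rate $\tilde{\mathcal O}(1/\sqrt K)$.**

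## I. Introduction

In bilevel optimization, an outer objective is evaluated at the solution of an inner problem. This suits personalized learning, where each node fits its own model under a shared regularizer and the network tunes the regularizer on validation data. With $m$ nodes, the personalized distributed bilevel optimization (PDBO) problem is

$$\min_x\ \Phi(x)=\frac1m\sum_{i=1}^m f_i(x,\theta_i^*(x)),\qquad \theta_i^*(x)=\arg\min_\theta g_i(x,\theta).\tag{1}$$

Building on Lu *et al.* [2], Niu *et al.* [1] gave a loopless method that reaches $\|\nabla\Phi\|^2\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. They used it to learn a regularizer for local logistic models, and left the heterogeneity of the hypergradients for future study. Their follow-up [3] quantifies how heterogeneity slows the approach to stationarity. These guarantees do not say whether the resulting personal models are good. As we show, heterogeneity can also decide where a gradient method stops.

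Global results mostly concern linear models with squared loss. Xiao and Chen [4] prove global convergence of a penalty method for two such problems. Stephenson *et al.* [5] show that tuning even one ridge parameter can have several local minima, and give conditions that exclude this. Saunshi *et al.* [6] describe the global minimizers of a linear train-validation objective, and Jin *et al.* [7] estimate a ridge matrix by moments. For nonlinear models, Wang *et al.* [8] bound the optimality gap of stationary points of model-agnostic meta-learning by an approximation error. We know of no result showing that the stationary points of a PDBO problem approach Bayes optimality for general likelihoods and small local datasets.

**Main Contributions of This Work:** We let the shared variable be a prior over models and the personal variable a distribution over models.

- We prove a gradient-domination inequality for each node that involves no condition number, dimension or heterogeneity constant (Lemma 1).
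- We prove that every stationary point of the barrier-regularized validation loss is nearly Bayes-optimal (Theorem 1). The result tolerates corrupted datasets, and participation that depends on the training data.
- We give a loopless distributed algorithm that attains this global guarantee in $\tilde{\mathcal O}(\epsilon^{-2})$ iterations, the order that [1] needs for stationarity (Theorem 2).
- We show that the rate in $m$ is optimal up to logarithms, and identify what fails without the entropic inner problem, the barrier or the statistical model (Theorem 3).

Several ingredients are borrowed. The inner problem is the one used in PAC-Bayesian meta-learning [9], and the outer loss is the predictive likelihood of [10], [11]. Qualitatively, Lemma 1 is akin to the order sensitivity of proper scoring rules [14]. We also use Hellinger-type exponential bounds [15], moment matching [13] and the Burg divergence [17]. Barriers that turn stationarity into global optimality appear in policy optimization [16].

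## II. Algorithm Development

Let $\Omega$ be a measurable space of models. Node $i$ holds $z_i=(T_i,V_i)$. Here $T_i$ contains its training data and validation features, and $V_i$ contains its validation labels. Under model $\omega$, these data have a density $p_i(T,V\mid\omega)>0$. The likelihoods $p_i$ may differ arbitrarily between nodes. Factors free of $\omega$, such as the law of the features, cancel below and need not be known.

For a prior $\pi$, write $p_i^\pi=\int p_i(\cdot\mid\omega)\,\pi(d\omega)$, and use the same symbol for its marginals and conditionals. Fix a partition of $\Omega$ into $N$ cells $C$ and a weight $\tau>0$. We study (1) with

$$\begin{aligned}
g_i(\pi,\theta)&=-\int\log p_i(T_i\mid\omega)\,\theta(d\omega)+\mathrm{KL}(\theta\,\|\,\pi),\\
f_i(\pi,\theta)&=-\log\int p_i(V_i\mid T_i,\omega)\,\theta(d\omega)-\tau\sum_C\log\pi(C),
\end{aligned}\tag{2}$$

where $\pi$ gives positive mass to every cell. The inner solution is the posterior given $T_i$, so

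$$\Phi(\pi)=\frac1m\sum_{i=1}^m\big[\log p_i^\pi(T_i)-\log p_i^\pi(T_i,V_i)\big]-\tau\sum_C\log\pi(C).\tag{3}$$

This function is nonconvex in general. Its rate of decrease at $\pi$ in the direction of another prior $\nu$ is

$$\Gamma(\pi,\nu):=-\tfrac{d}{ds}\Phi(\pi+s(\nu-\pi))\big|_{s=0}=\bar Z(\pi,\nu)+\tau\big(R(\pi,\nu)-N\big),\tag{4}$$

where $\bar Z=\frac1m\sum_iZ_i$ and

$$Z_i(\pi,\nu)=\frac{p_i^\nu(T_i,V_i)}{p_i^\pi(T_i,V_i)}-\frac{p_i^\nu(T_i)}{p_i^\pi(T_i)},\qquad R(\pi,\nu)=\sum_C\frac{\nu(C)}{\pi(C)}.$$

We call $\pi$ **$\tau$-stationary** if

$$\pi(C)\,\Gamma(\pi,\delta_\omega)\le\tau/2\quad\text{for every cell $C$ and every }\omega\in C.\tag{5}$$

Every first-order stationary point over priors, and so every local minimizer, satisfies (5).

For computation, take a dictionary $\omega_1,\dots,\omega_n$ that meets every cell, and put $\pi(x)=\operatorname{softmax}(x)$ for $x\in\mathbb R^n$. If $\Omega$ is the dictionary and the cells are singletons, the left side of (5) is $-\partial\Phi/\partial x_j$. In that case $\|\nabla_x\Phi\|_\infty\le\tau/2$ implies (5). The algorithm has two components.

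**(S1) One-Step Inner Updates:** Let $\ell_i$ and $\ell_i^+$ have entries $\log p_i(T_i\mid\omega_j)$ and $\log p_i(T_i,V_i\mid\omega_j)$. One entropic mirror step of unit length solves the inner problem exactly, giving $\theta=\operatorname{softmax}(x+\ell_i)$. The inverse inner Hessian on the tangent space of the simplex is $\operatorname{diag}(\theta)-\theta\theta^{\mathrm T}$. Hence the Hessian-inverse-vector product is explicit too.

**(S2) Damped Tangent Steps:** We add a small damping term to the hypergradient and remove the component along $\pi$. This makes a divergence to the true prior serve as a potential function. The damping absorbs the consensus errors.

---

**Algorithm 1**

**Require:** $x_i^0=0$ for all $i$, a weight matrix $W=[w_{il}]$, and parameters $\alpha,\lambda,\tau$.

**For** $k=0,\dots,K-1$, each node $i$ sets $\pi=\pi(x_i^k)$, sets $\pi^{\rm c}_j=\pi_j/\pi(C)$ for $\omega_j\in C$, and computes

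$$\theta_i^k=\operatorname{softmax}(x_i^k+\ell_i),\tag{6a}$$

$$v_i^k=\theta_i^k-\operatorname{softmax}(x_i^k+\ell_i^+),\tag{6b}$$

$$s_i^k=\Big(I-\frac{\pi\pi^{\mathrm T}}{\|\pi\|_2^2}\Big)\big[v_i^k+\tau(N\pi-\pi^{\rm c})+\lambda(n\pi-\mathbf 1)\big],\tag{6c}$$

$$x_i^{k+1}=\sum\nolimits_l w_{il}x_l^k-\alpha s_i^k.\tag{6d}$$

---

The first two terms in the bracket of (6c) form the local hypergradient. Each iteration uses one exchange with neighbors and $\mathcal O(n)$ further operations per node.

## III. Convergence Analysis

### A. Assumptions

*Assumption 1 (**Data**):* There are an unknown prior $\pi^*$ and a constant $\beta\ge1$ such that, with $p_i^*=p_i^{\pi^*}$:

i) the pairs $z_i$ are drawn independently;

ii) $T_i$ has a density at most $\beta p_i^*(T)$, and $V_i$ given $T_i$ has density $p_i^*(V\mid T_i)$;

iii) an adversary who sees all the data may then replace at most $\eta m$ pairs by other points of their sample spaces.

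The case $\beta=1$, $\eta=0$ is the usual hierarchical model, in which each node draws its own model from $\pi^*$. Taking $\beta>1$ allows nodes to be selected by an unknown rule based on their training data.

*Assumption 2 (**Cells**):* $p_i(z\mid\omega)\le\Lambda\,p_i(z\mid\omega')$ for all $i$ and $z$ whenever $\omega$ and $\omega'$ share a cell.

*Assumption 3 (**Entropy**):* A set $\mathcal P$ of priors and an accuracy $\gamma\in(0,\frac12]$ are given. There is a net of at most $e^H$ priors such that each $\pi\in\mathcal P$ has a net point $\pi'$ with $|\log p_i^\pi(z)-\log p_i^{\pi'}(z)|\le\gamma$ for all $i$ and $z$.

*Assumption 4 (**Network**):* $W$ is doubly stochastic, respects the communication graph, and has $\rho=\|W-\frac1m\mathbf 1\mathbf 1^{\mathrm T}\|^2<1$.

For finite $\Omega$, singleton cells satisfy Assumption 2 with $\Lambda=1$, whatever the likelihoods. Section IV bounds $H$ in examples.

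We compare each node with an oracle that knows $\pi^*$:

$$e_i(\pi,T)=\mathrm{TV}\big(p_i^\pi(\cdot\mid T),\,p_i^*(\cdot\mid T)\big),\quad \mathcal E_i(\pi)=\mathbb E\,e_i(\pi,T),\quad \mathcal E=\frac1m\sum_i\mathcal E_i.\tag{7}$$

The expectation is over a fresh, uncorrupted copy of $T_i$. For any loss with values in $[0,1]$, acting on the predictions $p_i^\pi(\cdot\mid T)$ has average risk within $2\mathcal E(\pi)$ of the Bayes risk. For $\delta\in(0,1)$, put

$$t=H+\log\frac2\delta,\qquad \epsilon_m=\frac{3t}{m}+3\eta+20\beta\gamma.\tag{8}$$

### B. Technical Preliminaries

The following facts are proved in Appendix VI-A.

*Proposition 1 (**Likelihood ratios**):* Let $M(\pi,\nu)=\sup_{i,z}p_i^\nu(z)/p_i^\pi(z)$. Under Assumption 2, $1\le M\le\Lambda R$. Both ratios in $Z_i$ lie in $(0,M]$.

*Proposition 2 (**Cell masses**):* Suppose all likelihood ratios between models are at most $e^{L_0}$, and $4/m\le\tau\le1/N$. Then every $\tau$-stationary prior has $\pi(C)\ge e^{-L_0}/m$ for all $C$.

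*Proposition 3 (**Search directions**):* Write $s_i^k=s_i(x_i^k)$. If $N\tau\le1$ and $n\lambda\le1$, then $\|s_i(x)\|_2\le5$ and $\|s_i(x)-s_i(x')\|_2\le10\|x-x'\|_\infty$.

### C. Main Results

We first show that all nodes share a descent direction in expectation, however different their data are.

*Lemma 1 (**Alignment of hypergradients**):* Under Assumptions 1 and 2, for uncorrupted data, every node $i$ and every $\pi$,

$$\mathbb E\,Z_i(\pi,\pi^*)\ge\frac4\beta\,\mathcal E_i(\pi)^2.\tag{9}$$

*Proof:* See Appendix VI-B. ∎

On a finite network, one node with a large likelihood ratio can outweigh all the others. The next lemma shows that the damage is at most linear in $M$, which is what the barrier can offset. For later use, we allow any fixed comparison prior $\pi^\circ$ with

$$p_i^*(z)\le e^{2\gamma}p_i^{\pi^\circ}(z)\quad\text{for all }i,z.\tag{10}$$

*Lemma 2 (**Sampling errors**):* Under Assumptions 1–3 and (10), with probability at least $1-\delta$, all $\pi\in\mathcal P$ satisfy

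$$\bar Z(\pi,\pi^\circ)\ge\mathcal E(\pi)^2/\beta-\epsilon_m\,M(\pi,\pi^\circ).\tag{11}$$

*Proof:* See Appendix VI-C. ∎

The next two lemmas hold for arbitrary data. Let $\bar x^k=\frac1m\sum_ix_i^k$ and $\bar\pi^k=\pi(\bar x^k)$.

*Lemma 3 (**Consensus errors**):* Under Assumption 4, if $N\tau\le1$ and $n\lambda\le1$, then $\frac1m\sum_i\|x_i^k-\bar x^k\|_2\le10\alpha/(1-\rho)$.

For a prior $\pi^\circ$ with full support on the dictionary, define the potential function

$$\Delta^k=\sum_{j=1}^n\big(r_j^k-1-\log r_j^k\big)\ge0,\qquad r_j^k=\pi_j^\circ/\bar\pi_j^k.$$

*Lemma 4 (**Descent lemma**):* In the setting of Lemma 3, let $\alpha\le1/10$ and $\lambda=320\alpha/(1-\rho)$. Then

$$\Delta^{k+1}\le\Delta^k-\alpha\,\Gamma(\bar\pi^k,\pi^\circ)+2\alpha\lambda n.\tag{12}$$

*Proof of Lemmas 3 and 4:* See Appendix VI-D. ∎

*Theorem 1:* Suppose Assumptions 1–3 hold and $\tau\ge2\Lambda\epsilon_m$. With probability at least $1-\delta$, every $\tau$-stationary prior in $\mathcal P$ satisfies

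$$\mathcal E(\pi)^2\le\beta N\tau.\tag{13}$$

*Theorem 2:* Suppose Assumptions 1–4 hold and $\tau\ge2\Lambda\epsilon_m$. Suppose that $\mathcal P$ contains $\{\pi(x):\|x\|_\infty\le\sqrt K\}$, and that some prior $\tilde\pi$ on the dictionary has $p_i^*\le e^\gamma p_i^{\tilde\pi}$ for all $i$. Run Algorithm 1 with

$$\alpha=\frac1{25}\sqrt{\frac{1-\rho}K},\qquad \lambda=\frac{320\alpha}{1-\rho}.$$

Then, with probability at least $1-\delta$,

$$\frac1K\sum_{k=0}^{K-1}\Big(\frac1m\sum_{i=1}^m\mathcal E_i\big(\pi(x_i^k)\big)\Big)^2\le\beta\left(N\tau+\frac{50\,n\log(2/\gamma)}{\sqrt{(1-\rho)K}}\right).\tag{14}$$

*Proof of Theorems 1 and 2:* See Appendix VI-E. ∎

*Remark 1:* These are global statements about the outer objective. Suppose the validation likelihoods $p_i(V\mid T,\omega)$ of different models differ by a factor of at most $e^B$. The inequality $\log y\le(1+B)(1-1/y)$ on $[1,e^B]$ gives $\mathrm{KL}\le(1+B)\mathrm{TV}$. The expected validation loss is therefore within $(1+B)\mathcal E$ of its global minimum.

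The bounds also apply to the nodes' own tasks. By Hoeffding's inequality on the net, with probability at least $1-\delta$, all $\pi\in\mathcal P$ satisfy

$$\frac1m\sum_ie_i(\pi,T_i)\le\mathcal E(\pi)+\sqrt{t/(2m)}+4\gamma+\eta.$$

*Remark 2:* When $\beta=1$ and $\eta=0$, one can instead estimate the prior by maximizing the marginal likelihood. That is a convex problem with a classical theory [12], [13], and we do not claim better rates than it gives. It can fail, however, when $\beta>1$.

Take two equally likely coins with head probabilities $1/4$ and $3/4$, one training toss and one validation toss. Admit only nodes whose training toss is heads, so $\beta=2$. The likelihood of heads then tails is $3/16$ under every prior, while that of two heads increases with the mass of the second coin. Once any validation toss is heads, maximum likelihood predicts $3/4$, whereas the correct value is $5/8$. Theorems 1 and 2 still give vanishing error.

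## IV. Examples and Lower Bounds

This section gives analytical examples in place of experiments. We take $m\ge2$, $\beta=\mathcal O(1)$, $\eta=0$ and $\tau=2\Lambda\epsilon_m$. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $m$, $K$, $1/\delta$, $N$ and $L_0$. Likelihood ratios between cells thus enter only through a double logarithm.

*Corollary 1:* With probability at least $1-\delta$, all $\tau$-stationary priors obey the following bounds.

i) *Finite classes.* If $|\Omega|=n$ and $L_0<\infty$, singleton cells give $\mathcal E=\tilde{\mathcal O}(n/\sqrt m)$. If $L_0=\mathcal O(1)$, a single cell gives $\mathcal E=\tilde{\mathcal O}(\sqrt{n/m})$.

ii) *Logistic regression.* Let $\pi^*$ be any distribution on $\Omega=[-1,1]^p$. Let each node have at most $q$ samples, with an arbitrary feature law on $\{\|a\|_1\le B\}$, $B\ge1$. A partition into $N=\lceil2qB\rceil^p$ equal cubes gives $\mathcal E=\tilde{\mathcal O}_p(N/\sqrt m)$.

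iii) *General Lipschitz models.* Let $\Omega$ and the data lie in the unit balls of $\mathbb R^p$ and $\mathbb R^d$. Let $p_i(z\mid\omega)=c_i(z)e^{\ell(z,\omega)}$, with $\ell$ being $B$-Lipschitz in each argument and possibly nonconcave. A single cell gives $\mathcal E=\tilde{\mathcal O}_B((pd/m)^{1/6})$.

In cases i) and ii), Algorithm 1 attains the same errors, in the sense of (14), after a number of iterations polynomial in $m$, $n$ and $1/(1-\rho)$. In case ii) the dictionary has $n=Nm^p$ points. With singleton cells, the algorithm needs no bound on $L_0$.

*Proof:* See Appendix VI-F. ∎

*Theorem 3:* The following limits hold.

i) *Point estimates can fail.* Consider the formulation in the experiment of [1], with logistic losses and the penalty $e^x\theta^2$, in dimension one. There are two types of nodes, with true models drawn from $\mathcal N(0,1)$, for which the expected validation loss has a local minimum that is not global.

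ii) *The barrier is needed.* For every $m\ge2$ there is an instance with $|\Omega|=2$, $\beta=1$ and $\eta=0$ such that, with probability at least $1/10$, the objective (3) with $\tau=0$ has a strict local minimizer with $\mathcal E\ge1/8$.

iii) *A statistical assumption is needed.* For arbitrary data, minimizing (3) to inverse-polynomial accuracy is NP-hard, even with $N=1$ and $\Lambda\le2$.

iv) *The rate is optimal.* Let $n=2k$, and let $m\ge k^3$ be a multiple of $k$. There are likelihoods on $n$ models, with $N=1$ and $\Lambda=3$, for which every method has expected error at least $\frac1{16}\sqrt{k/m}$ for some $\pi^*$.

*Proof:* See Appendix VI-G. ∎

## V. Conclusions

With an entropic inner problem and a small barrier, stationarity in personalized bilevel learning implies near-Bayes prediction, with no similarity condition on the nodes' likelihoods. A loopless distributed method attains this guarantee.

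Two gaps remain. The bound (13) carries a factor $\Lambda N$. It is constant when likelihood ratios are bounded by a constant, but we do not know whether it is necessary in general. Also, for continuous model classes the dictionary used by Algorithm 1 grows exponentially with the dimension.

## VI. Appendix

### A. Proof of Propositions 1–3

*Proposition 1.* By Assumption 2,

$$\int_Cp_i(z\mid\omega)\,d\nu\le\Lambda\frac{\nu(C)}{\pi(C)}\int_Cp_i(z\mid\omega)\,d\pi.$$

Summing over cells gives $M\le\Lambda R$. Integrating $p_i^\nu\le Mp_i^\pi$ over $V$ bounds the second ratio in $Z_i$. Integrating also over $T$ gives $M\ge1$.

*Proposition 2.* Since $\bar Z(\pi,\delta_\omega)\ge-e^{L_0}$, (4) and (5) give $\tau/2\ge\tau-\pi(C)(e^{L_0}+N\tau)$. Hence $\pi(C)\ge\tau e^{-L_0}/4\ge e^{-L_0}/m$.

*Proposition 3.* The bracket in (6c) equals

$$v_i+N\tau(\pi-\pi^{\rm c}/N)+n\lambda(\pi-\mathbf 1/n).$$

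This is a sum of three differences of probability vectors, with coefficients at most one. Its Euclidean norm is therefore at most $3\sqrt2<5$.

The derivative of a softmax vector $y$ along $u$ has $\ell_1$ norm $\sum_jy_j|u_j-\langle y,u\rangle|\le\|u\|_\infty$. The same bound holds for $\pi^{\rm c}/N$, which is an average of softmax vectors. So the bracket is 5-Lipschitz.

The unit vector $b=\pi/\|\pi\|_2$ has derivative $\dot b=(I-bb^{\mathrm T})\operatorname{diag}(b)u$, which is orthogonal to $b$. Hence the derivative of the projector has norm $\|\dot b\|_2\le\|u\|_\infty$. The product rule gives the constant 10. ∎

### B. Proof of Lemma 1

Put $u=p_i^*(T)/p_i^\pi(T)$ and $y=p_i^*(V\mid T)/p_i^\pi(V\mid T)$, so that $Z_i=u(y-1)$. By Assumption 1 and the inequality $\chi^2\ge4\,\mathrm{TV}^2$,

$$\mathbb E[Z_i\mid T]=u\,\chi^2\big(p_i^*(\cdot\mid T)\,\|\,p_i^\pi(\cdot\mid T)\big)\ge4ue_i^2.$$

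The weight $u$ can be tiny, but rarely, because $\mathbb E[1/u]\le\beta\int p_i^\pi(T)\,dT=\beta$. Cauchy–Schwarz gives

$$\mathcal E_i^2\le\mathbb E[ue_i^2]\;\mathbb E[1/u]\le\beta\,\mathbb E[ue_i^2],\tag{15}$$

and (9) follows. ∎

### C. Proof of Lemma 2

*Step 1: one prior.* Fix $\pi$ with $M=M(\pi,\pi^*)<\infty$, and consider the uncorrupted data. With $u$ and $y$ as above, $Z_i\ge u\log y$ and $u/M\le1$. The standard bound on the Hellinger affinity gives

$$\mathbb E[y^{-1/2}\mid T]=\int\sqrt{p_i^*(V\mid T)\,p_i^\pi(V\mid T)}\,dV\le1-e_i^2/2.$$

By Jensen's and Bernoulli's inequalities,

$$\mathbb E[e^{-Z_i/(2M)}\mid T]\le\mathbb E\big[(y^{-1/2})^{u/M}\mid T\big]\le(1-e_i^2/2)^{u/M}\le1-\frac{ue_i^2}{2M}.$$

With (15), this yields $\mathbb E\,e^{-Z_i/(2M)}\le\exp(-\mathcal E_i^2/(2\beta M))$. Now use independence, Markov's inequality and $\frac1m\sum_i\mathcal E_i^2\ge\mathcal E^2$. With probability at least $1-e^{-t}$, we get $\bar Z\ge\mathcal E^2/\beta-2Mt/m$.

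Since $|Z_i|\le M$, corruption changes $\bar Z$ by at most $2\eta M$. The observed data therefore satisfy

$$\bar Z(\pi,\pi^*)\ge\mathcal E(\pi)^2/\beta-2M(t/m+\eta).\tag{16}$$

*Step 2: all priors.* With probability at least $1-\delta/2$, (16) holds at every net point with finite $M$. Take $\pi\in\mathcal P$, and use primes for quantities at its net point.

Each ratio in $Z_i$ is within a factor $e^\gamma$ of its counterpart in $Z_i'$. Hence $M'\le e^\gamma M<\infty$ and

$$\bar Z\ge e^{-\gamma}\bar Z'-(e^\gamma-e^{-\gamma})M'\ge e^{-\gamma}\bar Z'-4\gamma M.$$

The predictive densities are within a factor $e^{2\gamma}$ of each other, so $|\mathcal E-\mathcal E'|\le2\gamma$. Both errors lie in $[0,1]$, so $e^{-\gamma}\mathcal E'^2\ge\mathcal E^2-5\gamma$. Since $M\ge1$ and $\beta\ge1$,

$$\bar Z(\pi,\pi^*)\ge\mathcal E(\pi)^2/\beta-M(\pi,\pi^*)\,(2t/m+2\eta+9\gamma).\tag{17}$$

*Step 3: the comparison prior.* By (10), $h_i=p_i^{\pi^\circ}-e^{-2\gamma}p_i^*$ is nonnegative, and its total mass is $1-e^{-2\gamma}$. Let $\xi_i=h_i(T_i)/p_i^{\pi^\circ}(T_i)\in[0,1]$, which does not depend on $\pi$. With $M^\circ=M(\pi,\pi^\circ)$, linearity gives

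$$Z_i(\pi,\pi^\circ)\ge e^{-2\gamma}Z_i(\pi,\pi^*)-M^\circ\xi_i.\tag{18}$$

Before corruption, $\mathbb E\xi_i\le\beta e^{2\gamma}(1-e^{-2\gamma})\le4\beta\gamma$, and so $\mathbb Ee^{\xi_i}\le e^{8\beta\gamma}$. With probability at least $1-\delta/2$, the observed data thus satisfy $\frac1m\sum_i\xi_i\le8\beta\gamma+t/m+\eta$.

Average (18) and insert (17). Using $e^{-2\gamma}M(\pi,\pi^*)\le M^\circ$ and $e^{-2\gamma}\mathcal E^2\ge\mathcal E^2-2\gamma$, we obtain

$$\bar Z(\pi,\pi^\circ)\ge\mathcal E^2/\beta-M^\circ\,(3t/m+3\eta+11\gamma+8\beta\gamma).$$

This implies (11). ∎

### D. Proof of Lemmas 3 and 4

*Lemma 3.* Let $D_k^2=\frac1m\sum_i\|x_i^k-\bar x^k\|_2^2$. By (6d) and Proposition 3, $D_{k+1}\le\sqrt\rho\,D_k+5\alpha$, and $D_0=0$. Hence $D_k\le5\alpha/(1-\sqrt\rho)\le10\alpha/(1-\rho)$.

*Lemma 4.* Write $\pi=\bar\pi^k$, $r=r^k$, $Q=\sum_jr_j$ and $s=\frac1m\sum_is_i(\bar x^k)$. The step $u=\bar x^{k+1}-\bar x^k$ equals $-\frac\alpha m\sum_is_i(x_i^k)$. Proposition 3 and Lemma 3 give

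$$\|u\|_\infty\le5\alpha,\qquad\|u+\alpha s\|_\infty\le\frac{100\alpha^2}{1-\rho}.$$

The change in $\log\pi_j$ is $d_j=u_j-\log\langle\pi,e^u\rangle$, so $|d_j|\le10\alpha\le1$. Hoeffding's lemma gives $0\le\log\langle\pi,e^u\rangle-\langle\pi,u\rangle\le12.5\alpha^2$. Since $\langle\pi,s\rangle=0$, it follows that $\|d+\alpha s\|_\infty\le213\alpha^2/(1-\rho)$.

Using $e^{-d_j}\le1-d_j+d_j^2$,

$$\Delta^{k+1}-\Delta^k=\sum_j\big[r_j(e^{-d_j}-1)+d_j\big]\le\alpha\langle r-\mathbf 1,s\rangle+\frac{313\alpha^2}{1-\rho}(Q+n).$$

The vector $r-\mathbf 1$ is orthogonal to $\pi$, so the projector in (6c) fixes it. Moreover, the derivative of $\pi(x)$ along $r-\mathbf 1$ is $\pi^\circ-\pi$. Therefore

$$\langle r-\mathbf 1,s\rangle=\big\langle r-\mathbf 1,\nabla_x\Phi+\lambda(n\pi-\mathbf 1)\big\rangle=-\Gamma(\pi,\pi^\circ)-\lambda(Q-n).$$

The remainder term above is at most $\alpha\lambda(Q+n)$. The terms in $Q$ cancel, which gives (12). ∎

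### E. Proof of Theorems 1 and 2

By Proposition 1, $\epsilon_mM\le\tau R/2$. On the event of Lemma 2, (4) and (11) then give, for all $\pi\in\mathcal P$,

$$\mathcal E(\pi)^2/\beta\le\Gamma(\pi,\pi^\circ)-\tfrac\tau2R(\pi,\pi^\circ)+N\tau.\tag{19}$$

*Theorem 1.* Take $\pi^\circ=\pi^*$. Since $\Gamma$ is affine in its second argument, (5) implies

$$\Gamma(\pi,\pi^*)=\int\Gamma(\pi,\delta_\omega)\,\pi^*(d\omega)\le\tfrac\tau2R(\pi,\pi^*).$$

Now (19) gives (13).

*Theorem 2.* If $N\tau>1$ or $n\lambda>1$, the right side of (14) exceeds one and there is nothing to prove. Otherwise take $\pi^\circ=(1-\frac\gamma2)\tilde\pi+\frac\gamma{2n}\mathbf 1$. This prior satisfies (10), because $1-\gamma/2\ge e^{-\gamma}$. Also,

$$\Delta^0=-\sum_j\log(n\pi_j^\circ)\le n\log(2/\gamma).$$

Since $\|\bar x^k\|_\infty\le5\alpha K\le\sqrt K$, every $\bar\pi^k$ lies in $\mathcal P$. Summing (12) and applying (19),

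$$\frac1K\sum_{k<K}\mathcal E(\bar\pi^k)^2\le\beta\Big(N\tau+\frac{n\log(2/\gamma)}{\alpha K}+2\lambda n\Big).$$

Changing $x$ by $u$ changes a predictive density by a factor of at most $e^{2\|u\|_\infty}$, and hence changes $\mathcal E_i$ by at most $2\|u\|_\infty$. By Lemma 3, passing to the local iterates adds at most $40\alpha/(1-\rho)$ to each squared error.

Substituting $\alpha$ and $\lambda$, the terms other than $\beta N\tau$ total at most

$$\frac{\beta\,(25n\log(2/\gamma)+25.6n+1.6)}{\sqrt{(1-\rho)K}}.$$

Since $\log(2/\gamma)\ge\log4$, (14) follows. ∎

### F. Proof of Corollary 1

We bound $H$ and apply (13). We may assume $N\tau\le1$, since otherwise (13) holds for every prior.

*Case i).* Take $\gamma=1/m$. For singleton cells, let $\mathcal P=\{\pi(x):\|x\|_\infty\le L\}$. A grid of mesh $\gamma$ in $x$ gives $H=n\log\lceil2L/\gamma\rceil$. By Proposition 2, $L=L_0+\log m$ covers all $\tau$-stationary priors. For Algorithm 1, take $L=\sqrt K$ and $\tilde\pi=\pi^*$.

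For a single cell, $\Lambda=e^{L_0}$. An $\ell_1$-net of the whole simplex with radius $\gamma/\Lambda$ gives $H=\mathcal O(n\log(\Lambda m))$.

*Case ii).* The log-likelihood is $qB$-Lipschitz in the maximum norm, so $\Lambda=e$ and $L_0=2qB$. Take $\gamma=1/m$ and $\mathcal P=\{\pi:\min_C\pi(C)\ge e^{-L}\}$.

On a cell with center $c$, put $\psi(v)=p_i(z\mid c+v)/p_i(z\mid c)\in[e^{-1/2},e^{1/2}]$. For complex $\zeta$ with $|\zeta|\le2$, replacing $c$ by $c+\zeta v$ moves each margin by at most $1/q$. The log-sigmoid has derivative $1/(1+e^y)$, whose modulus is at most one for $|\operatorname{Im}y|<\pi/2$. Hence $|\psi(\zeta v)|\le e$. By Cauchy's estimates, $\psi$ is within $e\,2^{-D}$ of its Taylor polynomial of degree $D$.

By Carathéodory's theorem, $\pi(\cdot\mid C)$ shares its moments up to degree $D$ with a distribution on $J=\binom{D+p}p$ points of the closed cell. With $D=\mathcal O(\log m)$, this replacement changes the log-likelihood of the mixture by at most $\gamma/4$, uniformly in $i$ and $z$.

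Now round the atoms (relative to the cell width), their weights (in $\ell_1$), and the numbers $\log\pi(C)$, each to a small constant times $\gamma$, and renormalize. The result is a net with

$$H=\mathcal O\big(NJp\log m+N\log(Lm)\big)=\mathcal O_p\big(N(\log^{p+1}m+\log L)\big).$$

For stationary priors, take $L=L_0+\log m$. For Algorithm 1, split each cell into $m^p$ equal cubes and use their centers as the dictionary. Let $\tilde\pi$ be the rounding of $\pi^*$ to these centers, and take $L=2\sqrt K+\log N$.

*Case iii).* Here $\Lambda=e^{2B}$, and $\mathcal P$ consists of all priors. For $\omega\sim\pi$, the ratio $p_i(z\mid\omega)/p_i^\pi(z)$ has mean one, lies in $[0,\Lambda]$, and does not depend on $i$. Apply Hoeffding's inequality on a $\gamma/(10B)$-net of the data space. Some empirical measure with $\mathcal O_B(d\gamma^{-2}\log\frac1\gamma)$ atoms then has relative error at most $\gamma/10$ on that net.

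Extend this to all $z$ by the Lipschitz property, and round the atoms to a $\gamma/(10B)$-net of $\Omega$. This gives $H=\mathcal O_B(pd\gamma^{-2}\log^2\frac1\gamma)$. Choose $\gamma=\min\{\frac12,(pd/m)^{1/3}\}$. ∎

### G. Proof of Theorem 3

*Part i).* Give each node one training sample $(a,b)$ and one validation sample $(a',b')$. The labels $b,b'\in\{\pm1\}$ follow the logistic model with $\omega\sim\mathcal N(0,1)$. Half of the nodes, type A, have $(a,a')=(S,S^{3/2})$ with $S$ large. The others, type B, have $(a,a')=(1,1)$.

The inner solution is $bu/a$, where $u>0$ solves $u(1+e^u)=a^2e^{-x}/2$. Differentiating gives $u/(1+u)\le-du/dx\le u$. The expected validation loss of a node is

$$\log(1+e^{-y})+\varepsilon y,\qquad y=a'u/a,\quad\varepsilon=\Pr(b\ne b').$$

We have $\varepsilon_B<1/2$. We also have $\varepsilon_A=\Theta(1/S)$, because given $\omega$ the probability of disagreement lies between $\frac12e^{-S|\omega|}$ and $2e^{-S|\omega|}$.

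Let $x_1=2\log S+\mathcal O(1)$ be the point where type A has $u=1$. There its loss is $o(1)$, with derivative $-\Theta(S^{-1/2})$. On $[x_1,\infty)$, type B has loss $\log2-\mathcal O(S^{-2})$ and derivative $\mathcal O(S^{-2})$. So the average loss is decreasing at $x_1$, equals $\frac12\log2+o(1)$ there, and tends to $\log2$ as $x\to\infty$. It therefore has a local minimum in $(x_1,\infty)$, with value at least $\frac12\log2-o(1)$.

Since $\varepsilon_B<1/2$, type B has loss $\log2-c$ at some $x_0$, where $c>0$ and $x_0$ do not depend on $S$. At $x_0$, type A has $1\le u=\mathcal O(\log S)$ and loss $o(1)$. The local minimum is thus suboptimal by at least $c/2-o(1)$.

*Part ii).* Let $\pi^*$ be uniform on $\{0,1\}$. Each $V_i$ equals the node's model with probability $3/4$. Only node 1 has training data: a conditionally independent bit $T_1$ that equals its model with odds $3m:1$.

The event $(T_1,V_1)=(1,0)$ has probability at least $\frac12\cdot\frac67\cdot\frac14>\frac1{10}$. On this event $Z_1(\delta_0,\delta_1)=m-3m=-2m$, while $Z_i(\delta_0,\delta_1)\le2$ for $i\ge2$. So $\bar Z<0$, and $\delta_0$ is a strict local minimizer. Every node $i\ge2$ has $\mathcal E_i(\delta_0)=1/4$, so $\mathcal E(\delta_0)\ge1/8$.

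*Part iii).* Let the models be the $n$ vertices of a graph with edge set $E$ and clique number $\kappa$. Put $\zeta=n^{-3}$. For each edge $jl$ and each sign, create a node with binary $T$ and $V$ whose observed values satisfy

$$p^\pi(T)=\tfrac12\big(1\pm\zeta(\pi_j+\pi_l)\big),\qquad p^\pi(T,V)=\tfrac18\big(1\pm\zeta(\pi_j-\pi_l)\big).$$

Let $V$ be uniform given the other value of $T$. Then $\Lambda\le2$ for large $n$. The two nodes of an edge contribute $2\log4-4\zeta^2\pi_j\pi_l+\mathcal O(\zeta^4)$ to $m\Phi$.

The Motzkin–Straus theorem [18] states that $\max_\pi\sum_{jl\in E}\pi_j\pi_l=\frac12(1-1/\kappa)$. Hence

$$m\min\Phi=2|E|\log4-2\zeta^2(1-1/\kappa)+\mathcal O(n^2\zeta^4).$$

Knowing this value to within $\zeta^2/(2n^2)$ determines $\kappa$ for large $n$.

*Part iv).* Let $\Omega=\{1,\dots,k\}\times\{\pm\}$, and split the nodes into $k$ equal groups with no training labels. In group $l$, $V$ is Bernoulli with mean $\frac12\pm\frac14$ under the model $(l,\pm)$, and with mean $\frac12$ under all other models.

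Put $\varepsilon=\frac18\sqrt{k/m}\le\frac1{8k}$. For independent uniform signs $v_l$, let $\pi^*(l,\pm)=\frac1{2k}\pm2\varepsilon v_l$. Group $l$ then sees $m/k$ independent Bernoulli variables with mean $\frac12+\varepsilon v_l$. No other data depend on $v_l$.

The two possible laws of these variables have KL divergence at most $18\varepsilon^2m/k=9/32$. By Pinsker's inequality, their total variation distance is at most $3/8$. Any estimate of the mean therefore has expected absolute error at least $(1-\frac38)\varepsilon\ge\varepsilon/2$. Averaging over groups and signs proves the claim. ∎
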